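\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sinc}{sinc}

\title{How Large Must the Outliers Be?\\ The Minimax Rate of Low Rank Plus Sparse Matrix Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an incoherent low rank matrix can be recovered from partial observations with Gaussian noise and a constant fraction of outliers, as a function of the size of the outliers. Suppose that the noise has variance $\nu^2$, that about $m$ entries are observed in each row, and that outliers of magnitude at least $a\nu$ are arbitrary while smaller ones, if any, have random signs. For $a=\frac2\pi\kappa\sqrt{\log m}$, the minimax mean squared error per entry is $\nu^2m^{-F(\kappa)}$ up to logarithmic factors, where $F(\kappa)$ is the mass that the semicircle law gives to $[-\kappa,\kappa]$. The oracle rate therefore has a sharp threshold. With full observations, the threshold is the largest noise entry divided by $\pi$. A proximal gradient algorithm with an explicit oscillating score attains the whole curve. The $l_1$ norm, MCP and SCAD miss it by a polynomial factor.
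\end{abstract}

\textbf{Keywords: }Nonconvex Regularizers, Robust PCA, Matrix Completion, Minimax Rates, Uncertainty Principles

\textbf{AMS subject classifications: }62C20, 62F35, 15A83, 90C26

\section{Introduction}

Many data matrices are described by a few latent factors, apart from a sparse set of gross errors and some noise in every entry. Robust Principal Component Analysis (RPCA) is the task of recovering the low rank part. Without noise this can be done exactly \cite{clmw,cspw}. With noise, the benchmark is the \textit{oracle rate}, which is the error we would incur if there were no outliers.

Convex estimators can miss this benchmark because they are biased. The $l_1$ norm removes only part of each outlier, and when the outliers in a row tend to share a sign, the remainders accumulate in the low rank estimate. Sagan and Mitchell \cite{sm} use nonconvex regularizers, such as the minimax concave penalty (MCP), to remove the bias. They state the oracle rate under the assumption that every outlier exceeds the largest entry of the noise.

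An assumption of that kind is needed to locate the outliers, but it is not clear that it is needed to estimate the low rank matrix. How large must the outliers be for the oracle rate to hold? What is the best possible error when they are smaller? Do the usual nonconvex regularizers attain it? These are the questions we study.

\subsection{Summary of Contributions}

We observe
\begin{equation}\label{eq:model}
M_{ij}=L^*_{ij}+S^*_{ij}+\mathcal E_{ij},\qquad (i,j)\in\Omega^{obs},
\end{equation}
where $L^*\in\R^{d\times d}$ is $\mu$-incoherent with rank at most $r$, the $\mathcal E_{ij}$ are independent $N(0,\nu^2)$ variables, and each index belongs to $\Omega^{obs}$ independently with probability $p$. The outliers $S^*$, the noise and $\Omega^{obs}$ are independent, and $\nu$ is known. We write $m=pd$ and $T=\sqrt{\log m}$.

The oracle rate has been studied under two different assumptions on the outliers: that they are large \cite{sm}, and that they have random signs \cite{cfmy}. The following class contains both.

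\begin{definition}
A real random variable $s$ is $a$-balanced if $s\,1\{|s|<a\}$ has a symmetric distribution. The matrix $S^*$ is $(\alpha,a)$-balanced if its entries are independent, each $S^*_{ij}/\nu$ is $a$-balanced, and $S^*$ vanishes outside a fixed set with at most $\alpha d$ indices in each row and column.
\end{definition}

For $a=0$ the values of the outliers are unrestricted. A deterministic sparse matrix is balanced exactly when its nonzero entries have magnitude at least $a\nu$. Put
\begin{equation}\label{eq:F}
\kappa=\frac{\pi a}{2\sqrt{\log m}},\qquad F(\kappa)=\frac4\pi\int_0^{\min(\kappa,1)}\sqrt{1-u^2}\,du .
\end{equation}
For a fixed fraction $\alpha\le 1/(4000\mu r)$ of outliers, we prove the following.
\begin{enumerate}
\item The minimax value of $\|\hat L-L^*\|_F^2/d^2$ is $\nu^2m^{-F(\kappa)}$, up to a power of $\log d$, for every $a\ge0$. It is attained in every entry by an algorithm that computes $O(\log d)$ truncated singular value decompositions. No bound on the condition number or the smallest singular value of $L^*$ is needed (Theorem \ref{thm:main}).
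\item The oracle rate has a sharp threshold at $a=\frac2\pi\sqrt{\log m}$ (Theorem \ref{thm:oracle}). When $p=1$ we have $\|\mathcal E\|_\infty\sim2\nu\sqrt{\log d}$, so the critical outlier size is $\|\mathcal E\|_\infty/\pi$.
\item For the subclass of deterministic outliers of magnitude at least $a\nu$, the same upper bound holds. Our lower bound for this subclass is slightly weaker: the optimal exponent lies between $F(\kappa)$ and $1.051F(\kappa)$, and the threshold lies between $\kappa=0.9$ and $\kappa=1$ (Theorem \ref{thm:fixed}).
\item With full observations, the exponent of the estimators in \cite{sm} is at most $4\kappa^2/\pi^2$, even for deterministic outliers (Theorem \ref{thm:amenable}). At $\kappa=1$ their mean squared error is at least of order $\nu^2d^{-0.41}$, while $\nu^2d^{-1+o(1)}$ is possible.
\end{enumerate}

The function $F$ comes from an extremal problem for Gaussian convolutions. We solve it up to logarithmic factors in both directions: by a construction from a second order differential equation, and by a matching uncertainty principle.

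\subsection{Related Works}

For a deterministic support, the condition $\alpha\mu r\le c$ is the standard one for exact recovery \cite{hkz,netrapalli}, also with missing entries \cite{cgj}. With noise, the bounds in \cite{anw,klt} include the cost of estimating $S^*$, and their error per entry does not tend to zero when $\alpha$ is fixed. Shen and Xia \cite{shenxia} obtain an error proportional to $\alpha$, which is optimal in Huber's contamination model. Chen, Fan, Ma and Yan \cite{cfmy} prove the oracle rate for the convex estimator when the outliers have random locations and signs, and they point out that the signs matter. Our starting point is the question and the algorithm of \cite{sm}, which build on the amenable regularizers of Loh and Wainwright \cite{lw}. We use none of the theorems in \cite{sm}.

The scalar version of \eqref{eq:model} is the problem of estimating an empirical null, also called mean-shift contamination. The use of the Gaussian characteristic function there goes back to Jin and Cai \cite{jincai}. Kotekal and Gao \cite{kg} show that the minimax squared error from $m$ samples is of order $\nu^2/\log m$ when a small fixed fraction of them is shifted arbitrarily, and \cite{dikl} treats other noise distributions. These results correspond to $a=0$. We know of no earlier result, even in one dimension, that gives the dependence on $a$.

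Several of our tools are borrowed. The correspondence between thresholding outliers and $M$-estimation is developed in \cite{sheowen}. Our entrywise perturbation bound combines fresh samples and a Neumann series, as in \cite{jn,cgj}, with a leave-one-out argument \cite{afwz}. Constructing least favorable distributions by the Hahn--Banach theorem is a known technique; see \cite{cdrv}. For fixed $a$, our rate reduces to the exponential decay $e^{-aT}$ familiar from the concentration of band-limited functions \cite{slepian}.

\section{Proximal Gradient Descent with Oscillating Scores}

In the algorithm and in all proofs we rescale so that $\nu=1$. We write $N$ for a standard normal variable and $\varphi$ for its density. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

The alternating proximal gradient method of \cite{sm} first sets $S=\prox(M-L)$ entrywise. It then moves $L$ along the observed entries of
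$$M-L-S=\psi(M-L),\qquad \psi(x)=x-\prox(x),$$
and thresholds the singular values. An outlier of size $a$ therefore exerts an average pull of $h(a)=\E\psi(a+N)$. For a nondecreasing regularizer, $\psi$ is odd and nonnegative on $[0,\infty)$, and so
\begin{equation}\label{eq:positive}
h(a)=2e^{-a^2/2}\int_0^\infty\psi(x)\sinh(ax)\varphi(x)\,dx\ \ge\ ae^{-a^2/2}\,\E[N\psi(N)].
\end{equation}
To do better, we must let $\psi$ change sign.

\begin{definition}
Let $\rho$ be a probability measure on $(0,W]$ with $\int\omega^{-1}\rho(d\omega)<\infty$. It defines a score $\psi$ of bandwidth $W$ and its response $h$ by
$$\psi(x)=\int e^{\omega^2/2}\,\frac{\sin\omega x}{\omega}\,\rho(d\omega),\qquad h(x)=\int\frac{\sin\omega x}{\omega}\,\rho(d\omega).$$
If $\rho$ is a point mass at $\omega$, we call $\psi$ the sine score of frequency $\omega$.
\end{definition}

\begin{proposition}\label{prop:score}
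We have $\E\psi(x+N)=h(x)$ and $|h(x)-x|\le W^2|x|^3/6$. If $s$ is $a$-balanced and $|h(y)|\le b$ whenever $|y|\ge a-|x|$, then $|\E h(x+s)|\le|x|+b$.
\end{proposition}
\begin{proof}
The first two claims follow from $\E\sin\omega(x+N)=e^{-\omega^2/2}\sin\omega x$ and $|\sin u-u|\le|u|^3/6$. For the third, the event $|s|\ge a$ contributes at most $b$. Since $h$ is odd and $s$ is balanced, the rest equals $\frac12\E[h(s+x)-h(s-x);|s|<a]$. This is at most $|x|$ in absolute value because $|h'|\le1$.
\end{proof}

Let $\prox_\lambda$ apply to the singular values of a matrix any function $f$ such that $f(x)=0$ for $0\le x\le\lambda$ and $x-\lambda\le f(x)\le x$ for $x>\lambda$. Soft, hard, MCP and SCAD thresholding all qualify. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and put
$$\ell=\sqrt{\mu r/d},\qquad \bar p=\min\{p,\,1/(4000\mu r)\},\qquad K=\lceil11\log_2d\rceil .$$

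\begin{algorithm}[ht]
\caption{Proximal Gradient Descent with Oscillating Scores}\label{alg}
\begin{algorithmic}
\REQUIRE a score $\psi$ of bandwidth $T$ and a target accuracy $\eps$
\STATE For $0\le k<K$, let $p_k=\bar p/(2(K-k)^2)$ and $q_k=p_k/(1-\sum_{j<k}p_j)$.
\STATE Independently place each observed index in at most one batch, choosing $\Omega_k$ with probability $p_k/p$. Set $L^0=0$.
\FOR{$k=0,\ldots,K-1$}
\STATE $\eps_k=2^{K-k}\eps$, \quad $\lambda_k=\eps_k/(14\ell^2)$
\STATE $\psi_k=\psi$ if $\eps_k\le1/(10T)$; otherwise $\psi_k$ is the sine score of frequency $1/(20\eps_k)$
\STATE $L^{k+1}=\prox_{\lambda_k}\big(L^k+q_k^{-1}\mathcal P_{\Omega_k}\psi_k(M-L^k)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm uses the rank only through the upper bound $\mu r$.

\section{Analysis of the Algorithm}

\subsection{Assumptions and the Minimax Error}

We write $\|X\|_2$ for the spectral norm, $\|X\|_\infty$ for the largest absolute entry, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row.

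\begin{definition}
The matrix $L^*$ is admissible if it has rank at most $r$, its compact singular value decomposition $U\Sigma V^\top$ satisfies $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\ell$, and $\|L^*\|_2\le\nu d^{10}$. The minimax error $\eps^*(a)$ is the infimum of all $\eps$ for which some estimator satisfies $\|\hat L-L^*\|_F\le\eps\nu d$ with probability at least $0.9$, for every admissible $L^*$ and every $(\alpha,a)$-balanced $S^*$.
\end{definition}

The bound on $\|L^*\|_2$ only limits the number of iterations, and any fixed power of $d$ would do. Throughout, $\mu,r\ge1$, $d\ge3$, and
\begin{equation}\label{eq:assume}
0<\alpha\le\frac1{4000\mu r},\qquad m\ge C_0\Lambda^4,\qquad\text{where }\Lambda=\frac{\log d}{\alpha}
\end{equation}
and $C_0$ is a large universal constant. In particular $T\ge5$, $\ell\le1$ and $\bar p\ge\alpha p$.

For $t,a\ge0$ define
$$G_t(a)=\int_0^a\sqrt{(t^2-\pi^2x^2/4)_+}\,dx .$$
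This function is nondecreasing and $t$-Lipschitz in $a$, and it equals $t^2/2$ for $a\ge2t/\pi$. Comparing integrands and then integrating over the whole half line gives
\begin{equation}\label{eq:G}
0\le G_t(a)-G_{t'}(a)\le(t^2-t'^2)/2\qquad(0\le t'\le t).
\end{equation}
A change of variables shows that $e^{-2G_T(a)}=m^{-F(\kappa)}$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Under \eqref{eq:assume}, for every $a\ge0$,
$$c\,\Lambda^{-2}\,m^{-F(\kappa)/2}\ \le\ \eps^*(a)\ \le\ C\,\Lambda^{7}\,m^{-F(\kappa)/2}.$$
Moreover, for every admissible $L^*$ and $(\alpha,a)$-balanced $S^*$, Algorithm \ref{alg} with the score of Lemma \ref{lem:scores}(i) and target $\eps=C\Lambda^7m^{-F(\kappa)/2}$ satisfies $\|L^K-L^*\|_\infty\le\eps\nu$ with probability at least $1-d^{-5}$.
\end{theorem}

The theorem identifies the exponent whenever $\Lambda=m^{o(1)}$. The value of $a$ need not be known. Following Lepski \cite{lepski}, run the algorithm for $a_j=j/T$, $0\le j\le T^2$, and surround each output with the $\|\cdot\|_\infty$ ball given by the theorem. Return a point common to the balls $0,\ldots,J$, with $J$ as large as possible. With probability at least $1-d^{-4}$, every ball with $a_j\le a$ contains $L^*$. The last of these has $G_T(a_j)\ge G_T(a)-1$, so the error bound grows by a factor of at most $2e$.

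\subsection{Proof of Main Result}

We use three lemmas, which are proved in the next subsection. The first controls the thresholding step in the norm
$$\tn{X}=\max\big\{\|X\|_\infty,\ \ell\|X\|_{2,\infty},\ \ell\|X^\top\|_{2,\infty},\ \ell^2\|X\|_2\big\}.$$

\begin{lemma}\label{lem:prox}
Let $L^*$ be admissible. Let $B$ be a fixed matrix whose rows and columns have $l_1$ norm at most $\lambda/8$. Let $Z$ have independent mean zero entries with variance at most $\sigma^2$ and $|Z_{ij}|\le\bar z$. If $\lambda\ge C(\sigma\sqrt{d\log d}+\bar z\log d)$, then with probability at least $1-d^{-6}$ the matrix $\bar L=\prox_\lambda(L^*+B+Z)$ has rank at most $r$ and $\tn{\bar L-L^*}\le7\ell^2\lambda$.
\end{lemma}

The second lemma provides scores that barely respond to large outliers.

\begin{lemma}\label{lem:scores}
There is a score $\psi$ of bandwidth $T$ with $\|\psi\|_\infty\le A$, and with $|h(x)|\le b$ for $|x|\ge a-1/T$, in each of the following cases.
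\begin{enumerate}
\item[(i)] $a\ge0$ is arbitrary, $b=CT^{10}e^{-G_T(a)}$ and $A=be^{T^2/2}$.
\item[(ii)] $a\ge2T/\pi+16\log T+3$, $b=Ce^{-T^2/2}$ and $A=C$.
\end{enumerate}
\end{lemma}

The third shows that balanced outliers can hide a shift of almost the same size. Here $\delta_x$ is the point mass at $x$.

\begin{lemma}\label{lem:pair}
Let $t\ge5$, $0\le a\le t$ and $0<\beta\le1/2$. There are $\theta\in[c\beta t^{-4}e^{-G_t(a)},1]$ and $a$-balanced distributions $\pi_+,\pi_-$ with the following property. If $P_\pm$ is the distribution of $\pm\theta+s+N$, where $s\sim(1-\beta)\delta_0+\beta\pi_\pm$ is independent of $N$, then
$$\chi^2(P_+\,\|\,P_-)\le e^{-t^2}/8 .$$
We can instead take $\pi_\pm$ supported on $\{0\}\cup\{|s|\ge a\}$, if the bound is relaxed to $e^{a^2/8-t^2}/8$.
\end{lemma}

We first show that the algorithm converges linearly to the accuracy that the score permits. Let
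$$\bar\eps=C_1\mu r\sqrt{\frac{\log d}{\bar pd}}$$
for a large universal constant $C_1$. Since $\bar pd\ge\alpha m$, we have $K\bar\eps\le C\Lambda^{3/2}m^{-1/2}$. Taking $C_0$ large in \eqref{eq:assume} therefore gives
\begin{equation}\label{eq:small}
20K\bar\eps\,m^{1/8}\le1 .
\end{equation}

\begin{proposition}\label{prop:conv}
Let $\psi$ have bandwidth $T$, with $\|\psi\|_\infty\le A$ and $|h(x)|\le b$ for $|x|\ge a-1/T$. Let $\eps\ge\max\{b/20,A\bar\eps,1/d\}$. If $L^*$ is admissible and $S^*$ is $(\alpha,a)$-balanced, then with probability at least $1-d^{-5}$ every $L^k$ has rank at most $r$ and $\tn{L^k-L^*}\le2^{K-k}\eps$.
\end{proposition}
\begin{proof}
The claim holds for $k=0$ because $2^K\eps\ge d^{10}$. By the Chernoff bound, except with probability $2de^{-\bar pd/3}$, the batches together contain at most $2\bar pd$ indices in each row and column.

Condition on $\Omega_0,\ldots,\Omega_{k-1}$ and the entries of $M$ in them, and call these indices used. Suppose that they obey the count above and that $\Delta=L^*-L^k$ satisfies $\tn\Delta\le\eps_k$. Each unused index now lies in $\Omega_k$ independently with probability $q_k$, and its outlier and noise have their original distributions.

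Under either choice of $\psi_k$, the bandwidth is at most $1/(10\eps_k)$, the response satisfies $|h_k(y)|\le20\eps_k$ for $|y|\ge a-\eps_k$, and
\begin{equation}\label{eq:noise}
(K-k)\|\psi_k\|_\infty\,\bar\eps\le\eps_k .
\end{equation}
For $\psi_k=\psi$ these facts follow from the hypotheses. The sine score has frequency below $T/2$, so $\|\psi_k\|_\infty\le20\eps_km^{1/8}$, and \eqref{eq:noise} follows from \eqref{eq:small}.

Write the argument of $\prox_{\lambda_k}$ as $L^*+B+Z$, where $L^*+B$ is its conditional mean. Proposition \ref{prop:score} gives three cases. At a used index, $|B_{ij}|=|\Delta_{ij}|\le\eps_k$. At an unused index in the set that carries $S^*$,
$$|B_{ij}|=|\E h_k(\Delta_{ij}+S^*_{ij})-\Delta_{ij}|\le22\eps_k.$$
At any other index, $|B_{ij}|=|h_k(\Delta_{ij})-\Delta_{ij}|\le\Delta_{ij}^2/(600\eps_k)$. Each row and column of $\Delta$ has Euclidean norm at most $\eps_k/\ell$, and $d=\mu r/\ell^2$. Thus each row and column of $B$ has $l_1$ norm at most
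$$\Big(\frac2{4000}+\frac{22}{4000}+\frac1{600}\Big)\frac{\eps_k}{\ell^2}\le\frac{\eps_k}{112\,\ell^2}=\frac{\lambda_k}8 .$$

The entries of $Z$ are independent, and we may take $\sigma=\|\psi_k\|_\infty/\sqrt{q_k}$ and $\bar z=2\|\psi_k\|_\infty/q_k$. Put $x=\sqrt{\log d/(q_kd)}$. Since $q_k\ge p_k$, we have $x\le\sqrt2(K-k)\bar\eps/(C_1\mu r)\le1$. By \eqref{eq:noise},
$$\sigma\sqrt{d\log d}+\bar z\log d\le3dx\|\psi_k\|_\infty\le\frac{3\sqrt2\,\eps_k}{C_1\ell^2}.$$
For large $C_1$, Lemma \ref{lem:prox} applies and gives $\tn{L^{k+1}-L^*}\le7\ell^2\lambda_k=\eps_k/2$. A union bound over the iterations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, apply Proposition \ref{prop:conv} to the score of Lemma \ref{lem:scores}(i). Since $e^{T^2/2}=\sqrt m$, $\bar\eps\sqrt m\le C\Lambda^{3/2}$ and $T^2\le\Lambda$, the target $\eps=C\Lambda^7e^{-G_T(a)}$ is allowed.

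For the lower bound, let $\beta=\alpha/2$. If $a\le T$, take $\theta$ and $\pi_\pm$ from Lemma \ref{lem:pair} with $t=T$. If $a>T$, take $\pi_\pm=\delta_0$ and $\theta=1/(4\sqrt m)$. In both cases $\theta\ge c\Lambda^{-2}e^{-G_T(a)}$, and the Kullback--Leibler divergence of $P_+$ from $P_-$ is at most $1/(8m)$.

Draw independent uniform signs $\xi_i$ and set $L^*=\theta\,\xi\one^\top$, which is admissible. Mark each index independently with probability $\beta$. Draw $S^*_{ij}$ from $\pi_{\xi_i}$ at the marked indices, and set it to zero elsewhere. Except with probability $2de^{-\alpha d/6}\le0.1$, no row or column has more than $\alpha d$ marks. Given such marks and the signs, $S^*$ is $(\alpha,a)$-balanced.

Under this prior the rows are independent, and given $\xi_i$ the entries of row $i$ are independent with distribution $P_{\xi_i}$. The two possible distributions of the observed row have divergence at most $1/8$, so by Pinsker's inequality their total variation distance is at most $1/4$. Hence any estimator has $\xi_i\hat L_{ij}\le0$ with probability at least $3/8$. The fraction of such entries lies in $[0,1]$ and has mean at least $3/8$, so it is at least $1/8$ with probability at least $1/4$. On that event $\|\hat L-L^*\|_F>\theta d/3$. The estimator therefore has this error with probability at least $0.15$ on some valid instance, and $\eps^*(a)\ge\theta/3$.
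\end{proof}

\subsection{Proofs of Supporting Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
Replace each of $L^*,B,Z,\bar L$ by its symmetric dilation, where $X$ becomes $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Thresholding then applies the odd extension of $f$ to the eigenvalues. Let $W=\mathrm{diag}(U,V)$, so that $\|W\|_{2,\infty}\le\ell$ and $L^*=WW^\top L^*$. Let $z_i$ be the $i$th column of $Z$, and put
$$H=B+Z,\quad H_i=H-e_iz_i^\top-z_ie_i^\top,\quad X_k=H^kW,\quad X_{k,i}=H_i^kW,$$
with $\eta=\lambda/2$ and $\zeta=\lambda/16$. Note that $X_{k,i}$ is independent of $z_i$.

The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} concerns independent mean zero $d_1\times d_2$ matrices $Y_j$ of norm at most $y$. If $\sum\E Y_jY_j^\top$ and $\sum\E Y_j^\top Y_j$ have norm at most $v$, then $\|\sum Y_j\|_2\ge u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2yu/3))$. We apply it to $Z$ and, conditionally on $H_i$, to $z_i^\top X_{k,i}$. With probability at least $1-d^{-6}$,
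$$\|Z\|_2\le\zeta,\qquad\|z_i^\top X_{k,i}\|_2\le\zeta\|X_{k,i}\|_{2,\infty}\quad\text{for all }i\text{ and all }k\le d .$$
Since $\|B\|_2\le\lambda/8$, we then have $\|H\|_2,\|H_i\|_2\le\eta/2$. The rank bound follows from Weyl's inequality.

We claim that for $0\le k\le d$,
\begin{equation}\label{eq:powers}
\|X_k\|_{2,\infty}\le\ell\eta^k,\qquad\max_i\|z_i^\top X_k\|_2\le3\zeta\ell\eta^k .
\end{equation}
This holds for $k=0$. If it holds below $k$, then $\|e_i^\top X_k\|_2\le(\lambda/8+3\zeta)\ell\eta^{k-1}\le\ell\eta^k$. Also
$$X_k-X_{k,i}=\sum_{j<k}H_i^{k-1-j}(e_iz_i^\top+z_ie_i^\top)X_j$$
has norm at most $\sum_{j<k}(\eta/2)^{k-1-j}\,4\zeta\ell\eta^j\le\ell\eta^k$. Hence $\|X_{k,i}\|_{2,\infty}\le2\ell\eta^k$ and $\|z_i^\top X_k\|_2\le2\zeta\ell\eta^k+\zeta\ell\eta^k$, which proves \eqref{eq:powers}. Its first inequality also holds for $k>d$, because $\|X_k\|_2\le(\eta/2)^k$.

Let $D$ be the diagonal matrix of the eigenvalues of $L^*+H$ that exceed $\lambda$ in magnitude, and let $\hat W$ hold their eigenvectors. Then $\hat W=WR+H\hat WD^{-1}$ with $R=W^\top L^*\hat WD^{-1}$, and this identity shows that $\|R\|_2\le5/4$. Iterating it gives $\hat W=\sum_{k\ge0}X_kRD^{-k}$, so
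$$\|\hat W\|_{2,\infty}\le\tfrac52\ell,\qquad\|H\hat W\|_{2,\infty}\le\tfrac54\ell\lambda .$$

Let $\Delta=\bar L-L^*$ and $P=WW^\top$. We have $\|\Delta\|_2\le\lambda+\|H\|_2\le\frac54\lambda$. Moreover
$$J:=(I-P)\Delta=(I-P)H\hat W\,D^{-1}f(D)\,\hat W^\top,$$
where $\|(I-P)H\hat W\|_{2,\infty}\le\frac32\ell\lambda$ and $\|D^{-1}f(D)\|_2\le1$. From $\Delta=P\Delta+J$ we get $\|\Delta\|_{2,\infty}\le\frac{11}4\ell\lambda$. From $\Delta=P\Delta P+J+PJ^\top$ we get $\|\Delta\|_\infty\le(\frac54+\frac{15}4+\frac32)\ell^2\lambda\le7\ell^2\lambda$.
\end{proof}

The scores are built from an entire function of exponential type $a$ that stays below a Gaussian envelope and is as large as possible near the origin. The construction rests on the fact that a parabola is a superposition of semicircles:
\begin{equation}\label{eq:parabola}
\int_0^\infty\sqrt{(t^2-\omega^2-\pi^2x^2/4)_+}\,dx=\frac{(t^2-\omega^2)_+}2\qquad(\omega\in\R).
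\end{equation}

\begin{lemma}\label{lem:entire}
For every $a\ge0$ there is an even entire function $\Pi_a$ of exponential type at most $a$ such that, for real $\omega$,
$$0\le\Pi_a(\omega)\le6T^8e^{(T^2-\omega^2)_+/2},\qquad\text{and}\qquad\Pi_a(\omega)\ge e^{G_T(a)-8}\ \text{ if }|\omega|\le4 .$$
\end{lemma}
\begin{proof}
Let $a_0=\min\{a,\frac2\pi\sqrt{T^2-16}\}$. On $[0,a_0]$ solve
$$y''=Qy,\qquad y(0)=1,\quad y'(0)=T,\qquad Q(x)=\tfrac14\big(T^2-\omega^2-\pi^2x^2/4\big),$$
and set $\Pi_a(\omega)=y(a_0)^2$. This is an entire function of $\omega^2$, and it is nonnegative for real $\omega$. For complex $\omega$ we have $|Q|\le u^2$ with $u=(T+|\omega|)/2$. Comparing Picard iterates gives $|y(x)|\le\cosh ux+(T/u)\sinh ux\le2e^{ux}$, so the type is at most $a_0$.

Suppose that $\omega\in[-4,4]$. Then $Q$ is positive and decreasing on $[0,a_0)$, and $y>0$. The function $g=y'-\sqrt Q\,y$ satisfies $g(0)>0$ and $g'\ge-\sqrt Q\,g$, so $g\ge0$. By \eqref{eq:G},
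$$\log\Pi_a(\omega)\ge2\int_0^{a_0}\sqrt Q\ \ge\ G_{\sqrt{T^2-16}}(a)\ \ge\ G_T(a)-8 .$$

Now let $\omega$ be any real number, and put $v=|Q|+T^{-2}$ and $\mathcal H=y^2+y'^2/v$. Using $2|yy'|\le\sqrt v\,\mathcal H$ and $v+Q=2Q_++T^{-2}$, we find almost everywhere that
$$\mathcal H'=2yy'\,\frac{v+Q}{v}-\frac{v'}{v}\,\frac{y'^2}{v}\le\Big(2\sqrt{Q_+}+\frac1T+\Big(-\frac{v'}v\Big)_+\Big)\mathcal H .$$
The three terms in the bracket have integrals at most $(T^2-\omega^2)_+/2$, $1$ and $\log T^4$. The first bound is \eqref{eq:parabola}. The last holds because $v$ decreases only while $Q>0$, from at most $T^2$ to at least $T^{-2}$. Since $\mathcal H(0)\le2T^4$, Gronwall's inequality gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scores}]
Let $\chi\not\equiv0$ be an even entire function of exponential type $a''$, with $0\le\chi(\omega)=O(\omega^{-4})$ on the real line. For $a'\ge0$ define
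$$\rho(d\omega)=I^{-1}\omega^2\chi(\omega)\Pi_{a'}(\omega)\,d\omega\ \text{ on }(0,T],\qquad I=\int_0^T\omega^2\chi\,\Pi_{a'}\,d\omega .$$
By the Paley--Wiener theorem, an entire function of exponential type $\tau$ that is square integrable on $\R$ has Fourier transform supported in $[-\tau,\tau]$. Applying this to the odd integrable function $\omega\chi\Pi_{a'}$ gives
$$\int_0^\infty\omega\sin(\omega x)\,\chi\,\Pi_{a'}\,d\omega=0\qquad\text{for }|x|\ge a'+a''.$$
The part of this integral over $(0,T]$ is $Ih(x)$. Lemma \ref{lem:entire} therefore yields
\begin{equation}\label{eq:hb}
|h(x)|\le\frac{6T^8}I\int_T^\infty\omega\chi\,d\omega\quad(|x|\ge a'+a''),\qquad
\frac{e^{\omega^2/2}}{\omega}\rho(d\omega)\le\frac{6T^8e^{T^2/2}}{I}\,\omega\chi\,d\omega .
\end{equation}
The integral of the last measure bounds $\|\psi\|_\infty$. Write $\sinc u=(\sin u)/u$.

(i) If $a<5/T$, then $G_T(a)\le5$ and the sine score of frequency $1$ works. Otherwise take $\chi(\omega)=\sinc^4(\omega/T)$, $a''=4/T$ and $a'=a-5/T$. Then $\int_0^\infty\omega\chi\,d\omega\le T^2$, and integrating over $[0,4]$ shows that $I\ge ce^{G_T(a)}$. Both bounds follow from \eqref{eq:hb}.

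(ii) Take $n=\lceil8\log T\rceil$, $\chi(\omega)=\sinc^{2n}(\omega-3)+\sinc^{2n}(\omega+3)$, $a''=2n$ and $a'=2T/\pi$. Then $a'+a''\le a-1/T$. Since $\chi\ge1/2$ on $[3,3+1/n]$, we have $I\ge ce^{T^2/2}/n$. The integral of $\omega\chi$ over $[0,\infty)\setminus[1,5]$ is at most $C4^{-n}\le CT^{-11}$. By \eqref{eq:hb}, we may take $b=Ce^{-T^2/2}$, and the frequencies outside $[1,5]$ contribute at most $C$ to $\|\psi\|_\infty$. Those in $[1,5]$ contribute at most $e^{25/2}$, because $\rho$ is a probability measure.
\end{proof}

The next uncertainty principle shows that this construction is essentially the best possible.

\begin{lemma}\label{lem:uncertainty}
Let $t\ge1$ and $a>0$. For every $\psi\in L^1(\R)$, the function $h=\psi*\varphi$ satisfies
$$\|h\|_\infty+\|h'\|_\infty\le Ct^2e^{G_t(a)}\Big(e^{-t^2/2}\|\psi\|_1+\int_{|x|\ge a}|h(x)|\,dx\Big).$$
\end{lemma}
\begin{proof}
Scale so that the bracket equals $1$. Then $\hat h(\omega)=\int h(x)e^{-i\omega x}dx$ satisfies $|\hat h(\omega)|\le e^{(t^2-\omega^2)/2}$, so $\int_{|\omega|>t}(1+|\omega|)|\hat h|\le4$. By Fourier inversion, it suffices to prove that $|\hat h|\le3e^{G_t(a)}$ on $\R$. This is immediate if $a\ge2t/\pi$, so assume that $a<2t/\pi$.

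The function $g(\omega)=\int_{-a}^ah(x)e^{-i\omega x}dx$ is entire, and $|g(\omega)|\le\|h\|_1e^{a|\mathrm{Im}\,\omega|}$. On the real line $|g-\hat h|\le1$, so $|g(\omega)|\le2e^{(t^2-\omega^2)_+/2}$ there. Let $\tau(x)=\sqrt{t^2-\pi^2x^2/4}$, and use the principal square root to define
$$\Gamma(\omega)=\int_0^a\sqrt{\tau(x)^2-\omega^2}\,dx\qquad\text{on }\ \mathcal D=\mathbb C\setminus\{\omega\in\R:|\omega|\ge\tau(a)\}.$$
Then $\Gamma$ is holomorphic on $\mathcal D$, and $\mathrm{Re}\,\Gamma$ extends continuously to $\mathbb C$. Adding a positive number to $z$ does not decrease $\mathrm{Re}\sqrt z=\sqrt{(|z|+\mathrm{Re}\,z)/2}$. Hence $\mathrm{Re}\,\Gamma(\omega)\ge a|\mathrm{Im}\,\omega|$, and $ge^{-\Gamma}$ is bounded on $\mathcal D$.

For real $\omega$ with $|\omega|\ge\tau(a)$, the integrand in \eqref{eq:parabola} vanishes for $x\ge a$, so $\mathrm{Re}\,\Gamma(\omega)=(t^2-\omega^2)_+/2$. Thus $|ge^{-\Gamma}|\le2$ at every finite boundary point of $\mathcal D$. By the Phragm\'en--Lindel\"of principle, a bounded holomorphic function on $\mathcal D$ with this property is bounded by $2$ throughout. On the real line $\mathrm{Re}\,\Gamma\le\Gamma(0)=G_t(a)$, so $|\hat h|\le2e^{G_t(a)}+1$.
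\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
For the first statement, let $u$ be the uniform distribution on $[-a-1,a+1]$ and let $\varsigma=1$. For the second, let $u=\delta_0$ and $\varsigma=e^{-a^2/8}$. For $0<\theta\le1/t$, to be chosen below, put
$$Q_0=(1-\beta)\delta_0+\tfrac\beta2u,\qquad\sigma=Q_0*(\delta_\theta-\delta_{-\theta}),\qquad\mathcal O=\{s:|s|\ge a+1/t\}.$$
We will nearly cancel $\sigma*\varphi$ using mass placed in $\mathcal O$.

Let $w(s)=e^{-s^2/(2t^2)}$ and $\gamma=\sqrt{1+t^{-2}}$. The measure $\sigma$ is supported in $[-2t,2t]$, where $1/w$ and its derivative are bounded by a constant. Also $\gamma(a+1/t)\le a+2/t$. The mean value theorem and Lemma \ref{lem:uncertainty}, applied with $\gamma(a+1/t)$ in place of $a$, give for every $\psi\in L^1(\R)$ and $h=\psi*\varphi$
$$\Big|\int\frac{h(\gamma s)}{w(s)}\,\sigma(ds)\Big|\le\theta D\Big(e^{-t^2/2}\|\psi\|_1+\int_{\mathcal O}|h(\gamma s)|\,ds\Big),\qquad D=Ct^2e^{G_t(a)} .$$
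View the integral on the left as a linear functional of the pair $(\psi,h(\gamma\,\cdot))\in L^1(\R)\oplus L^1(\mathcal O)$. By the Hahn--Banach theorem it equals $\int\psi g+\int_{\mathcal O}h(\gamma s)f_0(s)\,ds$, for some functions with $\|g\|_\infty\le\theta De^{-t^2/2}$ and $\|f_0\|_\infty\le\theta D$. Put $f=wf_0$ on $\mathcal O$ and $f=0$ elsewhere. Since $\psi$ is arbitrary,
$$\int\frac{\varphi(y-\gamma s)}{w(s)}\,(\sigma-f)(ds)=g(y)\quad\text{for almost every }y.$$
The measure $\sigma$ is odd, so we may replace $f$ and $g$ by their odd parts. Expanding the exponents verifies that $\varphi(x-s)w(s)=\varphi(x/\gamma-\gamma s)w(x/\gamma)$. Taking $y=x/\gamma$, we conclude that
\begin{equation}\label{eq:cancel}
|(\sigma-f)*\varphi(x)|\le\theta De^{-t^2/2}w(x/\gamma),\qquad\int f=0,\qquad\|f\|_1\le3t\theta D .
\end{equation}

Choose $\theta=c_1\beta/(t^2D)$ for a small constant $c_1$, so that $\|f\|_1\le\beta/2$. Let $v$ be the probability density on $\mathcal O$ proportional to $(1+s^2)^{-1}$. With $f_+$ and $f_-$ the positive and negative parts of $f$, define
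$$Q_\pm=Q_0*\delta_{\pm\theta}+f_\mp+\tfrac12(\beta-\|f\|_1)\,v .$$
These are probability measures, and $Q_+-Q_-=\sigma-f$. Shifting $Q_\pm$ by $\mp\theta$ gives $(1-\beta)\delta_0+\beta\pi_\pm$, where $\pi_\pm$ is the average of $u$ and a distribution on $\{|s|\ge a\}$. So $\pi_\pm$ has the required form, and $P_\pm=Q_\pm*\varphi$.

Next, the density of $P_-$ satisfies
\begin{equation}\label{eq:floor}
P_-(x)\ge\frac{c\beta\varsigma}{t(1+x^2)} .
\end{equation}
When $u$ is uniform, this holds because $Q_-$ dominates the density $c\beta/(t(1+s^2))$ on all of $\R$. When $u=\delta_0$ and $|x|\le a/2$, the atom at $-\theta$ contributes at least $\frac12\varphi(a/2+1/t)\ge c\varsigma$. When $u=\delta_0$ and $|x|>a/2$, the set $\mathcal O$ contains an interval of length $1/t$ on which $|s-x|\le a/2+2/t$ and $|s|\le2|x|+1$. The multiple of $v$ on that interval gives \eqref{eq:floor}.

Combining \eqref{eq:cancel} and \eqref{eq:floor},
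$$\chi^2(P_+\,\|\,P_-)\le\frac{C\theta^2D^2t\,e^{-t^2}}{\beta\varsigma}\int(1+x^2)w(x/\gamma)^2dx\le\frac{C\theta^2D^2t^4e^{-t^2}}{\beta\varsigma}\le\frac{Cc_1^2e^{-t^2}}{\varsigma}.$$
Taking $c_1$ small proves both statements.
\end{proof}

\section{Results for Specific Models}

We now locate the threshold for the oracle rate, specialize to deterministic outliers, and compare with the usual regularizers.

\subsection{The Threshold for the Oracle Rate}

\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:assume}, and let $L^*$ be admissible and $S^*$ be $(\alpha,a)$-balanced with
$$a\ge\tfrac2\pi\sqrt{\log m}+8\log\log m+3 .$$
With probability at least $1-d^{-5}$, Algorithm \ref{alg} with the score of Lemma \ref{lem:scores}(ii) and target $\eps=C\bar\eps$ satisfies
$$\|L^K-L^*\|_F^2\le C\,\frac{r\nu^2d\log d}{\bar p},\qquad\|L^K-L^*\|_\infty\le C\mu r\nu\sqrt{\frac{\log d}{\bar pd}} .$$
Conversely, if $\kappa<1$ is fixed and $\Lambda=m^{o(1)}$, then the squared minimax Frobenius error exceeds the first bound by a factor $m^{1-F(\kappa)-o(1)}$.
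\end{theorem}
\begin{proof}
Proposition \ref{prop:conv} shows that $\Delta=L^K-L^*$ has rank at most $2r$ and $\tn\Delta\le C\bar\eps$. This gives the second bound, and the first follows from $\|\Delta\|_F^2\le2r\tn\Delta^2/\ell^4$. The converse is the lower bound of Theorem \ref{thm:main}.
\end{proof}

When $p\mu r$ is bounded, $\bar p$ is of order $p$, and the first bound is the oracle rate in the form used in \cite{sm}.

\subsection{Deterministic Outliers with a Minimum Magnitude}

Let $\eps^*_{\det}(a)$ be the minimax error over those $(\alpha,a)$-balanced matrices $S^*$ that are deterministic. Every nonzero entry then has magnitude at least $a\nu$, which is the type of assumption made in \cite{sm}.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:assume} and $\kappa\le1$, and let $\tau^2=1+\kappa^2/(2\pi^2)$. Then
$$c\,\Lambda^{-2}\,m^{-\tau^2F(\kappa/\tau)/2}\ \le\ \eps^*_{\det}(a)\ \le\ C\,\Lambda^7\,m^{-F(\kappa)/2}.$$
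If $a\le(\log m)^{1/6}$, both powers of $m$ are within constant factors of $e^{-a\sqrt{\log m}}$.
\end{theorem}
\begin{proof}
The upper bound is part of Theorem \ref{thm:main}. For the lower bound, use the second statement of Lemma \ref{lem:pair} with $t^2=T^2+a^2/8=\tau^2T^2$, so that the divergence is again at most $1/(8m)$. Repeat the proof of Theorem \ref{thm:main}, conditioning on the values of $S^*$ as well in the last step. This gives $\eps^*_{\det}(a)\ge c\Lambda^{-2}e^{-G_t(a)}$, and $2G_t(a)=\tau^2F(\kappa/\tau)\log m$. The last claim follows from $aT-Ca^3/T\le G_T(a)\le G_t(a)\le aT+a^3/T$.
\end{proof}

We have $\tau^2F(\kappa/\tau)\le1.051F(\kappa)$, and $\tau^2F(\kappa/\tau)<0.992$ at $\kappa=0.9$. So when $\Lambda=m^{o(1)}$, the oracle rate over this subclass is impossible for $\kappa\le0.9$ and is attained for every fixed $\kappa>1$.

\subsection{Amenable Regularizers}

Take $p=1$ and consider the problem
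\begin{equation}\label{eq:amenable}
\min_{L,S}\ \Phi(L)+\sum_{i,j}\phi(S_{ij})+\tfrac12\|L+S-M\|_F^2 .
\end{equation}
Here $\Phi$ is any real valued function of the singular values. The function $\phi$ is even and nondecreasing on $[0,\infty)$, its slope at zero satisfies $\phi'(0+)\ge\nu$, and $\phi(x)+x^2/4$ is convex. This covers the $l_1$ norm, and MCP and SCAD with the weak convexity used for RPCA in \cite{sm}, at any threshold of at least $\nu$. A point is stationary if zero is a Fr\'echet subgradient of the objective there. Local minimizers and fixed points of the alternating proximal gradient method are stationary.

\begin{theorem}\label{thm:amenable}
Assume \eqref{eq:assume}, with $d$ even and $1\le a\le\sqrt{\log d}$. There are an admissible $L^*$ and a deterministic $(\alpha,a)$-balanced $S^*$ such that, for any such $\Phi$ and $\phi$, with probability at least $1-C/(\alpha^2d)$ every stationary point of \eqref{eq:amenable} satisfies
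$$\|\hat L-L^*\|_F\ge c\,\alpha\nu d\,e^{-a^2/2}.$$
If $\phi$ is a multiple of the absolute value, then $\|\hat L-L^*\|_F\ge c\alpha\nu d$, and this holds for any $1\le a\le d$.
\end{theorem}
\begin{proof}
Let $\xi$ be a sign vector orthogonal to $\one$, and let $L^*=d^2\one\one^\top$. Set $S^*_{ij}=a\xi_i$ on a circulant pattern with $\lfloor\alpha d\rfloor$ indices in each row and column.

The proximal operator of $\phi$ is odd, nondecreasing and $2$-Lipschitz. It maps $x\ge0$ into $[0,x]$ and vanishes on $[-1,1]$. Hence $\psi(x)=x-\prox(x)$ is odd and $1$-Lipschitz, is nonnegative on $[0,\infty)$, and equals $x$ on $[-1,1]$. By \eqref{eq:positive}, $h(a)\ge ce^{-a^2/2}\ge cd^{-1/2}$. For the $l_1$ norm $h$ is nondecreasing, so $h(a)\ge h(1)\ge c$ for all $a\ge1$.

Let $R^*=\psi(M-L^*)$. The variable $\xi^\top R^*\one$ has mean $d\lfloor\alpha d\rfloor h(a)$ and variance at most $d^2$. By Chebyshev's inequality, with the stated probability it is at least $\alpha d^2h(a)/4$, and also $\|\mathcal E\|_F\le2d$.

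Let $(\hat L,\hat S)$ be stationary and put $\Delta=\hat L-L^*$. We may assume that $\|\Delta\|_F\le d$. The problem is convex in $S$, so $R=M-\hat L-\hat S$ equals $\psi(M-\hat L)$. For skew-symmetric $X$, the function $\Phi$ is constant along the curve $u\mapsto e^{uX}\hat L$. Stationarity gives $\langle R,X\hat L\rangle=0$, so $R\hat L^\top$ is symmetric. The identity $\xi^\top R\hat L^\top\one=\one^\top R\hat L^\top\xi$ reads
$$d^3\,\xi^\top R\one=\one^\top R\Delta^\top\xi-\xi^\top R\Delta^\top\one .$$
Since $\|R\|_F\le\|M-\hat L\|_F\le(a+3)d\le d^3/2$, it follows that $|\xi^\top R\one|\le d\|\Delta\|_F$. The Lipschitz property gives $|\xi^\top(R-R^*)\one|\le d\|\Delta\|_F$. Therefore $2d\|\Delta\|_F\ge\alpha d^2h(a)/4$.
\end{proof}

Since $e^{-a^2}=d^{-4\kappa^2/\pi^2}$ and $F(\kappa)\ge\min(\kappa,1)$, these estimators lose a polynomial factor for fixed $\alpha$ and every fixed $0<\kappa<\pi/2$. Table \ref{tab} evaluates the exponents.

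\begin{table}[ht]
\centering
\caption{The exponent $x$ in the worst case mean squared error $\nu^2d^{-x+o(1)}$, for $p=1$ and fixed $\alpha$. Larger is better.}\label{tab}
\begin{tabular}{l|c|c|c|c}
$\kappa$ & $1/4$ & $1/2$ & $3/4$ & $1$\\\hline
Algorithm \ref{alg}, and minimax for balanced outliers & 0.315 & 0.609 & 0.856 & 1\\
Any estimator, deterministic outliers (at most) & 0.316 & 0.614 & 0.871 & 1\\
MCP and SCAD (at most) & 0.026 & 0.102 & 0.228 & 0.406\\
$l_1$ norm (at most) & 0 & 0 & 0 & 0
\end{tabular}
\end{table}

\section{Conclusions}

We have determined, up to logarithmic factors, how much of the bias caused by balanced outliers can be removed in noisy RPCA. The exponent follows the semicircle law, the oracle rate begins at $a=\frac2\pi\sqrt{\log m}$, and the usual nonconvex regularizers do not reach it there. Our constants are far from practical, and the scores rely on Gaussian noise of known variance that is independent of the outliers. The exact exponent remains open for deterministic outliers, where a gap of at most $5.1\%$ is left, and for a fraction $\alpha$ that decays polynomially in $m$.

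\begin{thebibliography}{99}
\bibitem{afwz} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist., 2020.
\bibitem{anw} A. Agarwal, S. Negahban and M. J. Wainwright, Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions, Ann. Statist., 2012.
\bibitem{clmw} E. J. Cand\`es, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, J. ACM, 2011.
\bibitem{cdrv} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen, Estimating minimum effect with outlier selection, arXiv:1809.08330.
\bibitem{cspw} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, Rank-sparsity incoherence for matrix decomposition, SIAM J. Optim., 2011.
\bibitem{cfmy} Y. Chen, J. Fan, C. Ma and Y. Yan, Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data, arXiv:2001.05484.
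\bibitem{cgj} Y. Cherapanamjeri, K. Gupta and P. Jain, Nearly optimal robust matrix completion, ICML, 2017.
\bibitem{dikl} I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu, Sample complexity bounds for robust mean estimation with mean-shift contamination, arXiv:2602.22130.
\bibitem{hkz} D. Hsu, S. M. Kakade and T. Zhang, Robust matrix decomposition with sparse corruptions, IEEE Trans. Inform. Theory, 2011.
\bibitem{jn} P. Jain and P. Netrapalli, Fast exact matrix completion with finite samples, COLT, 2015.
\bibitem{jincai} J. Jin and T. T. Cai, Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons, J. Amer. Statist. Assoc., 2007.
\bibitem{klt} O. Klopp, K. Lounici and A. B. Tsybakov, Robust matrix completion, Probab. Theory Related Fields, 2017.
\bibitem{kg} S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350.
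\bibitem{lepski} O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl., 1991.
\bibitem{lw} P.-L. Loh and M. J. Wainwright, Support recovery without incoherence: a case for nonconvex regularization, Ann. Statist., 2017.
\bibitem{netrapalli} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, Non-convex robust PCA, NIPS, 2014.
\bibitem{sm} A. Sagan and J. E. Mitchell, Provable low rank plus sparse matrix separation via nonconvex regularizers, arXiv:2109.12713.
\bibitem{sheowen} Y. She and A. B. Owen, Outlier detection using nonconvex penalized regression, J. Amer. Statist. Assoc., 2011.
\bibitem{shenxia} Y. Shen and D. Xia, Quantile and pseudo-Huber tensor decomposition, arXiv:2309.02698.
\bibitem{slepian} D. Slepian, Some asymptotic expansions for prolate spheroidal wave functions, J. Math. and Phys., 1965.
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 2012.
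\end{thebibliography}

\end{document}
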